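# A Short Proof of Near-Optimal Reduce in the 1D Wafer-Scale Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduce is a basic building block of programs for the Cerebras Wafer-Scale Engine (WSE). Luczynski et al. (HPDC 2024) gave a cost model for this machine and a recursive lower bound for Reduce on a row of processing elements. By evaluating dynamic programs, they concluded that their Auto-Gen algorithm is within 1.4× of optimal and their Two-Phase algorithm within 2.4×.

We give short, self-contained proofs of these results in the same model, where partial sums of individual vector entries travel towards a root at the end of the row. One reattachment step proves the recursion, in a stronger form that holds with equality. The runtime bound needs no recursion at all. If we record for each link how many tree edges of each level cross it, then no two links get the same record. Counting the possible records gives the exact minimum energy for every depth. For the ramp latency $T_R=2$ used in the original work, both ratios follow by hand for every row length and every vector length.

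## 1 Introduction

### 1.1 Motivation

The WSE connects its processing elements (PEs) by a mesh, so the cost of a Reduce depends on how far its messages travel. A chain of neighbor-to-neighbor messages keeps the traffic low, but has many dependent steps. A shallow tree has few dependent steps, but its long messages share links. Luczynski et al. [8] measure these two costs as *energy* and *depth*. Their main theoretical result is a lower bound on the energy at a given depth, from which they infer that their algorithms are close to optimal on a row of PEs. We show that an elementary count explains this result.

### 1.2 Limitations of state-of-the-art

Let $E^\star(P,B,D)$ denote the least energy of a Reduce on $P$ PEs with vector length $B$ and depth at most $D$. The lower bound in [8, Lemma 5.5] is

$$E^\star(P,1,D)\ \ge\ \min_{0<i<P}\big[E^\star(i,1,D)+E^\star(P-i,1,D-1)+\min(i,P-i+1)\big].\tag{1}$$

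Its proof splits the PEs into two sets that may interleave. It therefore needs a generalized problem with unevenly spaced PEs, an inequality for compressing the gaps, and a case distinction on the endpoints of the sets. The resulting recursion is lossy: for $D=1$ it yields $2P-3$, whereas the true energy is $P(P-1)/2$. The optimality ratios are then obtained numerically, on finitely many input sizes, from dynamic programs that take $O(P^3)$ and $O(P^4)$ time.

Older work on network layouts and checkpointing offers another route to the minimum energy [4, 7]. That route eliminates crossing edges, sets up a recursion, and solves it. We discuss it in Section 5.

### 1.3 Key Insights and Contributions

All results concern the model of [8], with $P\ge2$, $B\ge1$, and partial sums moving towards the leftmost PE.

1. **Recursion.** We prove (1) with $i$ in place of $\min(i,P-i+1)$, and with equality (Theorem 4.3). We cut the row at the rightmost child of the root, so both subproblems are ordinary rows. The proof has no generalized problem and no cases.

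2. **Lower Bound.** Independently of the recursion, we prove (Theorem 4.4)
$$E^\star(P,B,D)=B\sum_{k\ge0}\max\left(0,\ P-\binom{D+k}{k}\right).$$
The key insight is that the energy of a tree of depth at most $D$ is the sum of the norms of $P$ *distinct* points of $\mathbb N^D$. This gives the lower bound in one paragraph, without induction and without modifying the tree. The runtime bound of [8] follows in closed form (Corollary 4.5).

3. **Optimality Ratios.** For $T_R=2$ and all $P$ and $B$, we prove that Auto-Gen is within 1.4× and Two-Phase within 2.4× of this runtime bound, and hence of the optimum (Theorems 4.6 and 4.7).

The proofs use no computer calculation and no earlier lemma. We take only the model and the algorithms from [8].

### 1.4 Limitations of the Proposed Approach

Runtime always means the value of the cost formula (3) below. We make no claims about measured times, 2D grids, messages that move away from the root, or coding across vector entries. Our ratios compare against the bound with the exact energy. They establish the claimed distance from the optimum, but are not the values plotted in [8, Figure 1], which rest on the weaker recursion (1).

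## 2 Background

### 2.1 Reduce on a Row

The PEs are numbered $0,\dots,P-1$ from left to right, and PE $0$ is the *root*. Each PE holds a vector with $B$ entries, and the root must obtain their sum. Data moves in packets called *wavelets*, each carrying a partial sum of one entry. As in [8, Section 5.6], wavelets travel only towards the root. A PE may send different wavelets to different destinations.

### 2.2 Reduction Trees

A *tree* assigns a parent $p(v)<v$ to each PE $v>0$. The *level* of $v$ is the number of edges on its path to the root. The *depth* of the tree is its largest level, its *fan-in* is the largest number of children of a PE, and its *energy* is $\sum_{v>0}(v-p(v))$.

To *join* a tree on $0,\dots,i-1$ and a tree on $i,\dots,P-1$, we make $i$ a child of $0$. This adds $i$ to their combined energy. A *pre-order tree* is a single PE or the join of two pre-order trees. General trees may have crossing edges.

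### 2.3 Lattice Points

Let $\mathbb N=\{0,1,2,\dots\}$. The *norm* of a point of $\mathbb N^D$ is the sum of its coordinates. The *weight* $w(X)$ of a finite set $X\subset\mathbb N^D$ is the sum of the norms of its points. If $a_k$ counts the points of $X$ with norm greater than $k$, then $w(X)=\sum_{k\ge0}a_k$.

Exactly $\binom{D+k}{k}$ points of $\mathbb N^D$ have norm at most $k$. For $D\ge1$, a set of $P$ points therefore has weight at least

$$F(P,D)=\sum_{k\ge0}\max\left(0,\ P-\binom{D+k}{k}\right).\tag{2}$$

Equality holds if we take $P$ points of smallest norm, breaking ties arbitrarily. We call such a set *lightest*. The term $k=0$ shows that $F(P,D)\ge P-1$.

## 3 Performance Model

The model of [8], which builds on the spatial computer [5], uses the following quantities.

| Symbol | Description |
|---|---|
| $E$ | **Energy:** the hops of all wavelets, added up |
| $D$ | **Depth:** the most wavelets in a sequence where each depends on the one before |
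| $C$ | **Contention:** the most wavelets sent by one PE or received by one PE |
| $T_R$ | **Ramp latency** between a processor and its router, equal to $2$ in [8] |
| $n$ | Shorthand for $P-1$ |

A Reduce on a row uses $n$ links, and its data covers distance $n$. Its runtime in the model is

$$T=\max\left(C,\ \frac En+n\right)+(2T_R+1)D.\tag{3}$$

We write $T^\star(P,B)$ for the least runtime of any Reduce. The boundary values of the energy are $E^\star(1,B,D)=0$, and $E^\star(P,B,0)=\infty$ for $P\ge2$.

Suppose all $B$ entries are reduced along one tree of energy $e$, fan-in $c$, and depth $d$. Then $E=Be$, $C=Bc$, and $D=d$. No other kind of algorithm saves energy.

**Lemma 3.1.** *$E^\star(P,B,D)$ is $B$ times the least energy of a tree on $P$ PEs of depth at most $D$.*

*Proof.* Take an algorithm of depth at most $D$ and fix one entry. Draw an arc $v\to u$ if $u$ receives a wavelet of this entry from $v$. Every input reaches the root along at most $D$ arcs. For each $v>0$, keep the first arc of a path to the root with the fewest arcs. This gives a tree of depth at most $D$. Its edges have different senders, so they belong to different wavelets, and the entry costs at least the energy of the tree. Now sum over the entries. Conversely, we can reduce every entry along a cheapest tree. ∎

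## 4 1D Reduce

We first bound the costs of the two algorithms of [8]. We then prove the lower bound and compare the algorithms with it.

### 4.1 Two-Phase Reduce

Two-Phase divides the row into groups of $S$ consecutive PEs, of which the leftmost may be smaller. It reduces each group along a chain, and then reduces the leftmost PEs of the groups along a second chain. The group size $S$ is $\sqrt P$, rounded in either direction.

**Lemma 4.1.** $T_{\text{TwoPhase}}\le 2B+n+(2T_R+1)\min(n,\ 2\sqrt P-1)$.

*Proof.* Each link carries at most two vectors and each PE receives at most two, so $E/n\le2B$ and $C\le 2B$. The depth is at most $n$. It is also at most
$$(S-1)+(\lceil P/S\rceil-1)\ \le\ S-1+\frac{P-1}{S}\ =\ 2\sqrt P-1+\frac{(S-\sqrt P)^2-1}{S}\ \le\ 2\sqrt P-1.\qquad∎$$

### 4.2 Auto-Gen Reduce

Auto-Gen reduces all entries along the pre-order tree that minimizes (3). To bound its runtime, it suffices to exhibit one good pre-order tree. Any set of lattice points supplies a candidate.

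**Lemma 4.2.** *Let $X\subset\mathbb N^D$ consist of $P\ge1$ points of norm at most $r$. There is a pre-order tree on $P$ PEs with depth at most $D$, fan-in at most $r$, and energy at most $w(X)$.*

*Proof.* We use induction on $D+r$. The case $P=1$ is trivial, and it covers $D=0$ and $r=0$. Otherwise, split $X$ by the first coordinate:

- Where it is positive, decrease it by one. This gives a set $X'\subset\mathbb N^D$ of $i$ points with norm at most $r-1$.
- Where it is zero, delete it. This gives a set $X''\subset\mathbb N^{D-1}$ of $P-i$ points with norm at most $r$.

Then $w(X)=w(X')+w(X'')+i$. If one set is empty, use the tree of the other. If not, join the tree of $X'$ on the left with the tree of $X''$ on the right. The join adds one child to the left root, one level to the right tree, and $i$ to the energy. ∎

### 4.3 Lower Bound

We start with the recursion. The idea is to cut the row in two and shorten the edges that pass over the cut.

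**Theorem 4.3.** *For $P\ge2$ and $D\ge1$,*
$$E^\star(P,1,D)=\min_{0<i<P}\big[E^\star(i,1,D)+E^\star(P-i,1,D-1)+i\big].$$
*In particular, (1) holds.*

*Proof.* By Lemma 3.1, we may work with trees. Joining two cheapest trees proves "$\le$".

For "$\ge$", take any tree of depth at most $D$, and let $i$ be the rightmost child of the root. Its edge has length $i$, and the PEs $0,\dots,i-1$ form a tree of depth at most $D$. Give each $v>i$ the new parent $\max(p(v),i)$. This lengthens no edge and produces a tree on $i,\dots,P-1$ with root $i$.

The new path from a PE $v>i$ follows the old one up to the first edge into $\{0,\dots,i\}$, which now ends at $i$. That edge starts to the right of $i$, so it did not end at $0$ before. The old path therefore had at least one more edge, and the new tree has depth at most $D-1$. Adding the energies of the two trees and the edge of length $i$ proves the claim. ∎

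The next proof determines the energy directly and does not use Theorem 4.3. It sorts the traffic on each link by the level of the sender.

**Theorem 4.4.** *For $P\ge2$ and $B,D\ge1$, we have $E^\star(P,B,D)=B\cdot F(P,D)$.*

*Proof.* Take any tree of depth at most $D$. For $1\le j\le P$, define a point $x_j\in\mathbb N^D$ whose $d$-th coordinate is
$$\#\{v:\ v\text{ has level }d\text{ and }p(v)<j\le v\}.$$
PE $v$ is counted in exactly $v-p(v)$ of these points, so their norms add up to the energy. In passing from $x_j$ to $x_{j+1}$, PE $j$ leaves the count and its children enter. If $j$ has level $d$, its children have level $d+1$. So coordinate $d$ drops by one, and all earlier coordinates stay the same. The points $x_1,\dots,x_P$ thus decrease strictly in lexicographic order. They are distinct, and by (2) the energy is at least $F(P,D)$.

Lemma 4.2, applied to a lightest set, gives a tree that attains this value. Lemma 3.1 supplies the factor $B$. ∎

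For example, the tree with edges $1\to0$, $2\to0$, and $3\to1$ gives the points $(2,0),(1,1),(0,1),(0,0)$. Their norms add up to its energy of $5$. Two of its edges cross, but this plays no role in the argument.

As in [8], we pass from energy to runtime by dropping the contention. Define
$$f(D)=\frac{B\,F(P,D)}{n}+n+(2T_R+1)D,\qquad T_{\text{LB}}=\min_{D\ge1}f(D).$$

**Corollary 4.5.** $T^\star(P,B)\ge T_{\text{LB}}$.

*Proof.* By (3) and Theorem 4.4, an algorithm of depth $D$ has runtime at least $f(D)$. ∎

Since $F(P,D)=E^\star(P,1,D)$, this is the runtime bound of [8, Section 5.6] with its energy term evaluated exactly.

### 4.4 Comparison

Pre-order trees attain the minimum energy at every depth, so only contention can separate Auto-Gen from $T_{\text{LB}}$. We control it with two observations. A lightest set with a large maximum norm has a large weight. It also becomes lighter when we add a dimension, so its depth can be the best choice only if $B$ is small enough.

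**Theorem 4.6.** *If $T_R=2$, then $T_{\text{Auto-Gen}}\le1.4\,T_{\text{LB}}\le1.4\,T^\star(P,B)$ for all $P\ge2$ and $B\ge1$.*

*Proof.* Let $D$ minimize $f$. Let $X\subset\mathbb N^D$ be a lightest set of $P$ points, and let $r$ be its largest norm. Lemma 4.2 gives
$$T_{\text{Auto-Gen}}\le\max(f(D),g),\qquad\text{where } g=Br+5D.$$
We must show that $g\le1.4f(D)$. For $r=1$, this follows from $F(P,D)\ge n$. So let $m=r-1\ge1$, and put $q=BmD/n$. Note that $X$ contains every point of norm at most $m$.

*The energy is large.* We have $F(P,D)=a_0+\dots+a_m$ with $a_k=P-\binom{D+k}{k}>0$. In particular, $a_0=n$ and $a_1=n-D$. The sequence is concave, because the differences $a_{k-1}-a_k=\binom{D+k-1}{D-1}$ do not decrease. Hence
$$a_1+\dots+a_m\ \ge\ \frac{m(a_1+a_m)}2\ \ge\ \frac{m(n-D)}2,$$
and so
$$f(D)\ \ge\ B+\frac{Bm-q}{2}+n+5D.\tag{4}$$

*The vector is short.* View $X$ as a subset of $\mathbb N^{D+1}$, and let $t\in\{1,2\}$. Remove one point of each norm $r-t+1,\dots,r$, and insert the points of norm $1,\dots,t$ on the new axis. This shows that $F(P,D+1)\le F(P,D)-t(r-t)$. Since $f(D+1)\ge f(D)$, we get $Bt(r-t)\le5n$, that is,
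$$Bm\le5n\qquad\text{and}\qquad 2B(m-1)\le5n.$$
The first inequality gives $q\le5D$. Moreover, the $n$ nonzero points of $X$ include the $mD$ points of norm $1,\dots,m$ on the axes, so $q\le B$.

By (4),
$$\begin{aligned}14f(D)-10g\ &\ge\ 4B-3Bm-7q+14n+20D\\&=\ 3\,(B-q)+4\,(5D-q)+2\,(5n-Bm)+\big(4n-B(m-1)\big),\end{aligned}$$
and we have shown that all four terms are nonnegative. ∎

For Two-Phase, a much cruder estimate suffices.

**Theorem 4.7.** *If $T_R=2$, then $T_{\text{TwoPhase}}\le2.4\,T_{\text{LB}}\le2.4\,T^\star(P,B)$ for all $P\ge2$ and $B\ge1$.*

*Proof.* We always have $f(D)\ge B+n+5D$. For $P\le3$, Lemma 4.1 gives $T_{\text{TwoPhase}}\le2B+n+10\le2T_{\text{LB}}$.

Let $P\ge4$. Since $f(1)=BP/2+P+4$, and $f(D)\ge B+P+9$ for $D\ge2$, we have $T_{\text{LB}}\ge B+P+5$. The AM–GM inequality gives $10\sqrt P\le1.4P+18$. By Lemma 4.1,
$$T_{\text{TwoPhase}}\ \le\ 2B+P+10\sqrt P-6\ \le\ 2B+2.4\,(P+5)\ \le\ 2.4\,T_{\text{LB}}.\qquad∎$$

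## 5 Related Work

### 5.1 Reduce on the WSE

The **model**, both **algorithms**, and the constants 1.4 and 2.4 are due to Luczynski et al. [8]. So is the plan of bounding the energy at each depth and then minimizing over the depth. The join in Lemma 4.2 is the step of their Auto-Gen recursion. Our proofs replace their argument for (1) and their numerical comparison.

### 5.2 Layouts on a Line

Gerstel, Wool, and Zaks [4] studied the same trees as **virtual path layouts** in ATM networks. Their hop count is our depth, and their average load is our energy per link. They show that layouts without crossings suffice, and that maximum load $\ell$ and $h$ hops allow at most $\binom{\ell+h}{\ell}$ nodes. They minimize the average load by dynamic programming. The exact recursion of Theorem 4.3 should be credited to their work, and our proof of it is a one-step form of their removal of crossings. The proof of Theorem 4.4 removes no crossings.

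Dinitz, Feighelstein, and Zaks [3] prove lower bounds for layouts by mapping nodes to **lattice points** in an $\ell_1$-ball. This is the closest precedent for our counting argument. In their map, the dimension is the bound on the load and the radius bounds the number of hops. Our map exchanges these roles, in line with the duality between load and hops surveyed by Zaks [9]. The dimension is the depth and each norm is the load of one link, so the norms add up to the energy. We are not aware of an earlier use of these per-level counts.

Dinitz, Elkin, and Solomon [2] determine the tradeoff between depth and weight for **low-light trees** on a line. Bhore and Milenković [1] give a short combinatorial lower bound for spanners on a line. Both allow paths to move in either direction. Their bounds hold up to constant factors, so they do not yield the ratios above.

### 5.3 Checkpointing

The recursion of Theorem 4.3 also governs **binomial checkpointing** in automatic differentiation, where its solution is known from the work of Griewank [6] and of Griewank and Walther [7]. The value $F(P,D)$ can therefore be obtained by combining [4] and [7], and we do not claim the formula as new. Our contribution is its direct proof and its use to establish the optimality ratios for all input sizes.

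## 6 Conclusion

The energy lower bound for 1D Reduce follows from one fact: when messages move towards the root, no two links of a reduction tree carry the same number of edges at every level. Counting lattice points turns this fact into the exact minimum energy, and a lightest set of points yields a pre-order tree that attains it. In the model of [8] with $T_R=2$, moving at most two of these points then shows that Auto-Gen is within 1.4× of optimal for every row length and vector length.
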